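# How Far Can Task Similarity Aware MAML Be Improved? A Sharp Factor of Four in Shots for Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task similarity aware MAML (TSA-MAML) keeps several initializations and sends a new task to the one nearest to a few-shot estimate of its optimal parameter. Its guarantee is governed by the mean squared distance between the selected initialization and that optimum. We ask how much any other learner can gain on this quantity when the initializations are placed as well as possible. For Gaussian mean-estimation tasks, the answer is a factor of four in the number of shots.

Given $\kappa>4$ times as many shots, nearest-initialization routing matches any given learner on all tasks simultaneously, up to a factor $O(\kappa/(\kappa-4))$ and an arbitrarily small additive term. It needs no extra initializations. For every $\kappa<4$, we construct task distributions on which no constant factor suffices, whatever the numbers of initializations and gradient steps. Measure error in units of $1/K$, where $K$ is the competitor's number of shots. At equal shots, an achievable error $R\to0$ can become $R^{16/25+o(1)}$, and this exponent is tight against competitors with boundedly many initializations. With $m$ groups, an achievable error $m^{-\Omega(1)}$ can become $\Omega(\log m)$.

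The upper bound extends, with a problem-dependent shot factor and a bias term, to well-specified models with smooth Lipschitz cross-entropy loss and a shared input distribution.

## 1 INTRODUCTION

MAML [Finn et al., 2017] learns one initialization from which new tasks are solved by a few gradient steps. Zhou et al. [2021] bound its excess risk by a stability term plus a multiple of the squared distance from the initialization to the task optimum. To shrink this distance they propose TSA-MAML, in which a learner $\mathcal A$ chooses among $m$ initializations. Their Corollary 1 is stated for a general $\mathcal A$. Their algorithm uses a particular one: it estimates the optimum by vanilla MAML and takes the nearest initialization.

This design makes each initialization do two jobs. It must be close to the optima of its own tasks, and its position also determines which tasks it receives. A general learner has no such constraint. The question is therefore *how much the distance term can be reduced by replacing nearest-initialization routing with an arbitrary learner.*

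**Contributions.** Our first contribution is a limit on all such improvements. From any $K$-shot learner we construct initializations for which nearest routing does as well on every task, up to a constant and an arbitrarily small additive term, given proportionally more shots. The general statement (Theorem 1) assumes that tasks with close optima have close data distributions and that the parameter estimate has sub-Gaussian tails. It also pays for the bias of that estimate. It has no explicit dependence on $m$ or the dimension, and requires no separation between groups. For Gaussian tasks, any shot ratio $\kappa>4$ suffices. We also determine the best constant as $\kappa\downarrow4$, up to a factor $O(\sqrt{\log\log m})$ (Theorem 2).

Our second contribution is a pair of Gaussian examples showing that four cannot be lowered. Both hold for every choice of initializations and every number of estimation and adaptation steps. With three groups, a normalized error $R$ degrades to $R^{\gamma(\kappa)+o(1)}$, where
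$$\gamma(\kappa)=\frac{16\kappa}{(4+\kappa)^2},$$
and we prove a matching upper bound for bounded $m$ (Theorem 3). With many groups, TSA-MAML can be only a constant factor better than ignoring the data, although another router is almost exact (Theorem 4).

## 2 RELATED WORK

Several methods adapt the initialization to the task [Yao et al., 2019, Vuorio et al., 2019, Zhou et al., 2021]. Khodak et al. [2019] prove a regret lower bound in terms of the spread of the task optima, and Saunshi et al. [2020] give lower bounds for convex adaptation from one initialization. Kong et al. [2020] analyze the assignment of tasks to separated groups in mixed linear regression. These works do not compare the best nearest-initialization rule with an arbitrary learner on the same tasks.

In statistical terms, nearest routing is least squares over a discrete set. Estimation over packings goes back to Le Cam [1973] and Birgé [1983], and Neykov [2022] uses iterated packings to attain minimax rates over convex sets. The standard testing and union-bound argument (see his Lemmas 2.5 and 2.7) shows that, for $m$ points $\mathcal C$ and $K'$ Gaussian samples,
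$$\mathbb E\|\text{selected point}-\theta\|^2\le4\operatorname{dist}(\theta,\mathcal C)^2+\frac{32(1+\log m)}{K'}.\tag{1}$$
Thus nearest routing competes with any router on the same points, up to an additive term of order $(\log m)/K'$. We show that redesigning $\mathcal C$ removes this term when $\kappa>4$, and in general cannot remove it when $\kappa<4$.

Chatterjee [2014] and Chen et al. [2017] show that least squares over a convex set is admissible up to a constant. Our upper bound goes in the converse direction: every estimator is approximately dominated by least squares over some set, given more samples. Zadik [2026] compares maximum likelihood and Bayes errors after integrating over the signal-to-noise ratio. We are not aware of an earlier task-by-task domination theorem of our kind, or of its sharp threshold.

Several ingredients are classical. For two Gaussian hypotheses, four is the ratio of the Stein exponent to the Chernoff exponent (see Cover and Thomas [2006, Ch. 11] for these notions). Our upper bound shows that no larger factor is needed for arbitrary families of Gaussian tasks. Our greedy packing follows the selection rule of Mettu and Plaxton [2003]. Changing measure on disjoint decision regions is the usual converse argument in channel coding [Polyanskiy et al., 2010]. The many-group examples resemble codes with one specially protected message [Nazer et al., 2013].

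## 3 THEORETICAL ANALYSIS OF NEAREST-INITIALIZATION ROUTING

We set up the comparison and then state the upper bounds.

### 3.1 FORMULATION

A task $T$ has a data distribution $P_T$ and a population risk minimizer $\theta_T\in\mathbb R^d$. A *$K$-shot learner* $\mathcal A$ is a possibly randomized map from $K$ independent examples to $\mathbb R^d$. It *has $m$ initializations* if it takes at most $m$ values; $m=\infty$ means no restriction. Its distance term on a task, and the average over a task distribution, are
$$\mathsf D_T(\mathcal A)=\mathbb E\|\mathcal A-\theta_T\|^2,\qquad\mathsf D(\mathcal A)=\mathbb E_{T\sim\mathcal T}\,\mathsf D_T(\mathcal A).$$
For an $L$-smooth loss on $\mathbb R^d$, the expected excess risk of the output is at most $\frac L2\mathsf D_T(\mathcal A)$.

The router of TSA-MAML receives $K'=\kappa K$ examples and computes an estimate $\bar\theta$, which we call the *pilot*. It returns $\mathcal N_{\mathcal C}=\Pi_{\mathcal C}(\bar\theta)$, the nearest point of a nonempty closed set $\mathcal C$ of initializations. Ties are broken by a fixed rule. We consider only values of $\kappa$ and $K$ for which $K'$ is a positive integer.

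Our sharp results concern *mean-estimation tasks*, with loss $\frac12\|\theta-z\|^2$ and $\theta_T=\mathbb Ez$. Here the excess risk is exactly half the distance term. A *Gaussian task* is one with $z\sim N(\theta_T,I_d)$.

On these tasks, $q$ gradient steps of size $\alpha\in(0,1]$ move a point the fraction $1-(1-\alpha)^q$ of the way to the sample mean $\bar z$. The MAML initialization is $\mathbb E_T\theta_T$ when $\alpha<1$, and it has no effect after the first step when $\alpha=1$. So when $\mathbb E_T\theta_T=0$, the complete TSA-MAML predictor has the form
$$\hat\theta=(1-\mu)\,\Pi_{\mathcal C}(\lambda\bar z)+\mu\bar z,\qquad\lambda,\mu\in[0,1].\tag{2}$$
The lower bounds of Sec. 4 cover all $\mathcal C,\lambda,\mu$. For Gaussian tasks, $\mathcal N_{\mathcal C}$ denotes the case $\lambda=1,\mu=0$: the initialization selected by a converged pilot.

### 3.2 TESTING PERFORMANCE ANALYSIS

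Some assumption is needed, because a competitor might otherwise read the identity of the task from a single example. Let $\mathrm{Ren}_\beta$ denote the Rényi divergence of order $\beta$.

**Assumption 1** (Close optima give close data). For all tasks $T,T'$ and all $\beta\in(1,2]$,
$$\mathrm{Ren}_\beta(P_T\|P_{T'})\le\tfrac12\beta J\|\theta_T-\theta_{T'}\|^2.$$

**Assumption 2** (Sub-Gaussian pilot). For all tasks $T$, unit vectors $u$ and $t\ge0$,
$$\mathbb P_T\big(\langle\bar\theta-\theta_T,u\rangle\ge b_T+t\big)\le e^{-K't^2/(2V)}.$$

Gaussian tasks satisfy both with $J=V=1$ and $b_T=0$. The assumptions also cover nonconvex models of the kind studied by Zhou et al.

**Proposition 1.** *Let the loss be $G$-Lipschitz and $L$-smooth in $\theta$.*

*(a) Suppose the loss is cross-entropy, the tasks share an input distribution, and the labels of $T$ follow the model at $\theta_T$. Then Assumption 1 holds with $J=G^2$.*

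*(b) Suppose the pilot takes $q$ gradient steps of size $\alpha$ from a fixed point. Then Assumption 2 holds with $V=G^2((1+\alpha L)^q-1)^2/L^2$ and $b_T=\|\mathbb E\bar\theta-\theta_T\|$.*

**Theorem 1. (Domination of Arbitrary Learners)** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and suppose $K'\ge4(1+\varepsilon)^3JVK$. For every $K$-shot learner $\mathcal A$ with $m\le\infty$ initializations and every $\eta>0$, there is a discrete set $\mathcal C$ with $|\mathcal C|\le m$ such that, for all tasks $T$,*
$$\mathsf D_T(\mathcal N_{\mathcal C})\le\frac{320}{\varepsilon^3}\max\{\mathsf D_T(\mathcal A),\eta\}+\frac{32}{\varepsilon^2}\,b_T^2.$$

Both results are proved in Appendix B.1. The set $\mathcal C$ is a packing of the task optima whose local resolution is the local error of $\mathcal A$. Hence $\mathcal A$ recognizes each point $c\in\mathcal C$ with constant probability. By Assumption 1, it must then mistake other tasks for $c$ with a certain minimum probability. With the extra shots, nearest routing makes each distant mistake at most a constant factor more often. Summing over $c$ compares the two errors without counting the points.

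For Gaussian tasks we can describe the threshold closely. Let $\Gamma_m(\kappa)$ be the infimum of the numbers $\Gamma$ with the following property. For every family of Gaussian tasks in any dimension, every $K$-shot learner $\mathcal A$ with $m$ initializations and every $\eta>0$, some $\mathcal C$ with $|\mathcal C|\le m$ satisfies
$$\mathsf D_T(\mathcal N_{\mathcal C})\le\Gamma\max\{\mathsf D_T(\mathcal A),\eta\}\quad\text{for all }T.$$

**Theorem 2. (Behavior at the Threshold)** *For $\kappa\ge4$ and $2\le m\le\infty$,*
$$\Gamma_m(\kappa)\lesssim\min\Big\{\frac{\kappa}{\kappa-4},\ \sqrt{\log m}\Big\}.$$
*For $4\le\kappa\le8$ and all sufficiently large finite $m$,*
$$\Gamma_m(\kappa)\gtrsim\min\Big\{\frac{\kappa}{\kappa-4},\ \sqrt{\frac{\log m}{\log\log m}}\Big\}.$$
*The implied constants are absolute.*

The proof is in Appendix B.2. As one consequence, take $\mathcal A$ to be the posterior mean and let $\eta\to0$. For every distribution of Gaussian tasks, the infimum over $\mathcal C$ of the excess risk of nearest routing with $5K$ shots is at most an absolute constant times the Bayes excess risk with $K$ shots.

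## 4 LOWER BOUNDS FOR TSA-MAML

We now fix $0<\kappa<4$. Constants may depend on $\kappa$.

### 4.1 FEW GROUPS

**Theorem 3. (Exact Exponent)** *Let $\gamma(\kappa)=16\kappa/(4+\kappa)^2<1$.*

*(a) As $K\to\infty$, there are mean-zero distributions on three one-dimensional Gaussian tasks, and $K$-shot learners with three initializations and $K\mathsf D(\mathcal A)\le R_K\to0$, for which every predictor (2) has*
$$K\mathsf D(\hat\theta)\ge R_K^{\gamma(\kappa)+o(1)}.$$
*The same holds with $\pm1$-valued data in place of Gaussian data.*

*(b) Fix $0<\gamma<\gamma(\kappa)$. Consider any distribution of Gaussian tasks and any $K$-shot learner with $m<\infty$ initializations and $K\mathsf D(\mathcal A)\le R$, where $R\in(0,1]$. Then some $\mathcal C$ with $|\mathcal C|\le m$ has $K\mathsf D(\mathcal N_{\mathcal C})=O_{\kappa,\gamma}(mR^\gamma)$.*

The proof is in Appendix C.1. The example places a rare group between two common ones. Giving the rare group an initialization draws too many common tasks to it, while withholding one loses the rare group entirely.

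At equal shots the exponent is $\gamma(1)=16/25$. Together with Theorem 2, part (a) shows that for each finite $m\ge3$, **$\Gamma_m(\kappa)$ is finite if and only if $\kappa\ge4$.** In the $\pm1$ version, the loss is 2-Lipschitz and 1-smooth on the parameter domain $[-1,1]$, so the obstruction does not rely on unbounded gradients.

### 4.2 MANY GROUPS

In the preceding example both errors tend to zero. With many groups the failure is much larger.

**Theorem 4. (Failure with Many Groups)** *There is $c>0$ such that the following holds for all sufficiently large $m$ and every $K$. There is a mean-zero distribution on at most $m$ Gaussian tasks, with $d=O(\log m)$ and $K\|\theta_T\|^2=O(\log m)$, on which some $K$-shot learner with $m$ initializations has*
$$K\mathsf D(\mathcal A)\le m^{-c},$$
*while every predictor (2) has*
$$K\mathsf D(\hat\theta)\ge c\log m.$$

The proof is in Appendix C.2. The order $\log m$ is the largest possible, by (1). The constant predictor $0$ attains it as well, so on this distribution TSA-MAML gains at most a constant factor from its data.

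**Discussion.** Both Gaussian examples are repaired by storing one additional scalar per initialization. If group $j$ has optimum $\theta_j$ and probability $\pi_j$, route by minimizing
$$\|\bar z-\theta_j\|^2+\tfrac2K\log(1/\pi_j).$$
This is the maximum a posteriori rule for $K$ shots, so it minimizes the misrouting probability. Our bounds for the competitors use only misrouting probabilities and the diameter of the task set. This rule therefore attains them up to a constant.

## 5 CONCLUSION

For Gaussian tasks, using each initialization as its own routing center costs a factor of four in shots in the worst case, when errors are compared up to constants. Below that factor, neither more initializations nor more gradient steps remove the loss.

The upper bounds concern the selected initialization for a well-chosen set $\mathcal C$. They do not show that $k$-means followed by meta-gradient training finds such a set. Sharpness is proved only for mean estimation, and a factor $\sqrt{\log\log m}$ remains open in Theorem 2.

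## A AUXILIARY LEMMAS

Fix a learner $\mathcal A$ with $m$ initializations and numbers $\eta>0$, $p\in(0,1)$. Put
$$R_T=\max\{\mathsf D_T(\mathcal A),\eta\},\qquad\delta_T=4\sqrt{R_T/p}.$$
We discard tasks with $R_T=\infty$, for which nothing is claimed. When $T$ is fixed, we write $\delta=\delta_T$ and $r_c=\|c-\theta_T\|$.

**Lemma 1.** *There are a locally finite set $\mathcal C$ with $|\mathcal C|\le m$, tasks $T_c$ with $\theta_{T_c}=c$, and disjoint balls $B_c$, for $c\in\mathcal C$, such that:*

1. *$\mathbb P_{T_c}(\mathcal A\in B_c)\ge1-p$ for every $c$.*
2. *Every task $T$ has a point $c_0\in\mathcal C$ with $\|c_0-\theta_T\|\le\delta_T$.*
3. *Every task $T$ satisfies $\sum_{c:\,r_c\ge2\delta_T}r_c^2\,\mathbb P_T(\mathcal A\in B_c)\le16R_T$.*

*Proof.* Let $\varrho_T$ be the smallest number $2^k$, $k\in\mathbb Z$, that is at least $\sqrt{R_T/p}$. These radii are bounded away from zero, and $2\varrho_T\le\delta_T$. Go through their possible values in increasing order. At each value, select a maximal collection of tasks with that radius, subject to
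$$\|\theta_T-\theta_{T'}\|>2\max\{\varrho_T,\varrho_{T'}\}$$
for all distinct tasks selected so far. Let $\mathcal C$ consist of the selected optima, and let $B_c$ be the closed ball of radius $\varrho_{T_c}$ about $c$.

The points are uniformly separated and the balls are disjoint. Markov's inequality gives item 1. In particular, every ball contains a value of $\mathcal A$, so $|\mathcal C|\le m$.

By maximality, any task $T$ is either selected or violates the condition with a selected task of radius at most $\varrho_T$. This gives item 2.

If $r_c\ge2\delta$, then $c\ne c_0$, and the radius of $B_c$ is less than $\|c-c_0\|/2\le3r_c/4$. Hence $\mathcal A\in B_c$ implies $\|\mathcal A-\theta_T\|\ge r_c/4$. Summing over these disjoint events gives item 3. ∎

**Lemma 2.** *Let $c,c_0\in\mathcal C$ with $r_c>\delta\ge r_{c_0}$, and let $u=(c-c_0)/\|c-c_0\|$. If $\mathcal N_{\mathcal C}=c$, then $\langle\bar\theta-\theta_T,u\rangle\ge(r_c-\delta)/2$.*

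*Proof.* Expanding $\|\bar\theta-c\|^2\le\|\bar\theta-c_0\|^2$ gives
$$\langle\bar\theta-\theta_T,u\rangle\ge\frac{r_c^2-r_{c_0}^2}{2\|c-c_0\|}.$$
Now use $\|c-c_0\|\le r_c+r_{c_0}$. ∎

For Gaussian tasks, take $\delta=\operatorname{dist}(\theta_T,\mathcal C)$ in Lemma 2. A union bound gives $\mathbb P(\|\mathcal N_{\mathcal C}-\theta_T\|\ge t)\le me^{-K't^2/32}$ for $t>2\delta$. Integrating yields (1).

**Lemma 3.** *The map $\Pi_{\mathcal C}$ is monotone, and every predictor (2) satisfies $\mathsf D_T(\hat\theta)\ge\mu^2\,\mathbb E\|\bar z-\theta_T\|^2$.*

*Proof.* Add $\|v-\Pi_{\mathcal C}v\|^2\le\|v-\Pi_{\mathcal C}v'\|^2$ to the same inequality with $v$ and $v'$ exchanged. This gives $\langle\Pi_{\mathcal C}v-\Pi_{\mathcal C}v',v-v'\rangle\ge0$.

For two independent samples from $T$, it follows that $\langle\hat\theta-\hat\theta',\bar z-\bar z'\rangle\ge\mu\|\bar z-\bar z'\|^2$. Hence $\|\hat\theta-\hat\theta'\|\ge\mu\|\bar z-\bar z'\|$. Squaring and taking expectations bounds the total variance of $\hat\theta$, and so its mean squared error, from below. ∎

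**Gaussian normalization.** Except in the proof of Theorem 3(a), we treat Gaussian tasks after multiplying all parameters and sample means by $\sqrt K$. The $K$-shot mean is then $y\sim N(\theta_T,I)$, and the $K'$-shot mean is $\theta_T+\xi$ with $\xi\sim N(0,I/\kappa)$. The quantity $K\mathsf D$ becomes $\mathsf D$.

Let $Q$ be the standard normal upper tail, so that $e^{-s^2/2}/(1+s)\lesssim Q(s)\le e^{-s^2/2}$ for $s\ge0$. Apply Lemma 1 with $p=Q(h)$. By the Neyman–Pearson lemma, among events of probability at least $1-Q(h)$ under mean $c$, a half-space in $y$ has the smallest probability under mean $x$. Therefore
$$\mathbb P_x(\mathcal A\in B_c)\ge Q(\|c-x\|-h)\quad\text{for all }x\in\mathbb R^d,\tag{3}$$
whether or not $x$ is a task optimum. Lemma 2 gives
$$\mathbb P_T(\mathcal N_{\mathcal C}=c)\le Q\big(\sqrt\kappa\,(r_c-\delta)/2\big)\quad\text{for }r_c>\delta.\tag{4}$$

## B PROOFS FOR SECTION 3

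### B.1 PROOFS OF PROPOSITION 1 AND THEOREM 1

*Proof of Proposition 1.* (a) The log-likelihood ratio $X=\log(dP_T/dP_{T'})$ is a difference of two losses, so $|X|\le s:=G\|\theta_T-\theta_{T'}\|$. The resulting Rényi bound is known [Bun and Steinke, 2016], and we include a proof. The function $\psi(\beta)=\log\mathbb E_{T'}e^{\beta X}$ vanishes at $0$ and $1$. Its second derivative is the variance of $X$ under a tilted law, so it is at most $s^2$. Thus $\psi(\beta)-s^2\beta(\beta-1)/2$ is concave and vanishes at $0$ and $1$, which makes it nonpositive for $\beta>1$. Dividing by $\beta-1$ proves the claim.

(b) We use the usual stability recursion [Hardt et al., 2016]. If one example is replaced, the distance between the two runs obeys $d_{t+1}\le(1+\alpha L)d_t+2\alpha G/K'$ with $d_0=0$. Hence $d_q\le2\sqrt V/K'$. McDiarmid's inequality for $\langle\bar\theta,u\rangle$ gives the claim. ∎

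*Proof of Theorem 1.* Apply Lemma 1 with $p=\varepsilon/(1+\varepsilon)$ and fix $T$. Then $\delta^2\le32R_T/\varepsilon$. Put
$$r_*=(1+1/\varepsilon)(\delta+2b_T)\ge2\delta.$$
If $r_c\ge r_*$, then $r_c-\delta-2b_T\ge r_c/(1+\varepsilon)$. Lemma 2 and Assumption 2 therefore give
$$\mathbb P_T(\mathcal N_{\mathcal C}=c)\le\exp\Big(-\frac{K'r_c^2}{8V(1+\varepsilon)^2}\Big)\le e^{-(1+\varepsilon)JKr_c^2/2}.$$

For any two laws $P,P'$ and any event $E$, Hölder's inequality gives
$$P'(E)\ge P(E)^{\beta/(\beta-1)}e^{-\mathrm{Ren}_\beta(P\|P')}.$$
Apply this with $\beta=1+\varepsilon$ to the $K$-shot laws of $T_c$ and $T$, including the independent randomness of $\mathcal A$. Rényi divergence is additive over independent examples, so
$$\mathbb P_T(\mathcal A\in B_c)\ge(1+\varepsilon)^{-(1+1/\varepsilon)}e^{-(1+\varepsilon)JKr_c^2/2}\ge\tfrac14\,\mathbb P_T(\mathcal N_{\mathcal C}=c).$$
Item 3 of Lemma 1 now yields $\mathsf D_T(\mathcal N_{\mathcal C})\le r_*^2+64R_T$. Finally,
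$$r_*^2\le\frac{8\delta^2+32b_T^2}{\varepsilon^2}\le\frac{256R_T}{\varepsilon^3}+\frac{32b_T^2}{\varepsilon^2}.\qquad∎$$

### B.2 PROOF OF THEOREM 2

In this proof, $\varepsilon=1-4/\kappa$.

**Upper bound.** Apply Lemma 1 with $p=Q(1)$ and fix $T$, so that $\delta^2\lesssim R_T$.

Suppose first that $\delta\le1$. For $r_c\ge2\delta$, inequalities (4) and (3) give
$$\mathbb P_T(\mathcal N_{\mathcal C}=c)\le Q(r_c-\delta)\le Q(r_c-1)\le\mathbb P_T(\mathcal A\in B_c).$$
Hence $\mathsf D_T(\mathcal N_{\mathcal C})\le4\delta^2+16R_T$.

Now suppose that $\delta>1$, and translate so that $\theta_T=0$. Sum (3) over the disjoint balls at the reflected point $x=-c_0$. Since $Q(s-1)\gtrsim e^{-s^2/2+s/2}$ for $s\ge0$, we obtain
$$\sum_{c\in\mathcal C}\exp\big(-\tfrac12\|c+c_0\|^2+\tfrac12\|c+c_0\|\big)\lesssim1.\tag{5}$$
Selecting $c$ requires $X:=2\langle\xi,c-c_0\rangle-\|c\|^2+\|c_0\|^2\ge0$. Using $2/\kappa=(1-\varepsilon)/2$ and the parallelogram identity,
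$$\mathbb P_T(\mathcal N_{\mathcal C}=c)\le\mathbb Ee^X=\exp\big(-\tfrac12\|c+c_0\|^2+2\|c_0\|^2-\tfrac\varepsilon2\|c-c_0\|^2\big).$$
If $\|c\|\ge t\ge2\delta$, then $\|c\pm c_0\|\ge t/2$. By (5),
$$\mathbb P_T(\|\mathcal N_{\mathcal C}\|\ge t)\lesssim\exp\big(2\delta^2-t/4-\varepsilon t^2/8\big).$$
The right side is at most $e^{-t/8}$ once $t\ge\min\{16\delta^2,\,4\delta/\sqrt\varepsilon\}$. Integrating gives
$$\mathsf D_T(\mathcal N_{\mathcal C})\lesssim\min\{\delta^4,\ \delta^2/\varepsilon\}.$$
For finite $m$, (1) also gives $\mathsf D_T(\mathcal N_{\mathcal C})\lesssim\delta^2+\log m$. Since $\min\{\delta^4,\log m\}\le\delta^2\sqrt{\log m}$, the upper bound follows.

**Lower bound.** Let $n=m-1$. For large $m$, define $r\sim\sqrt{2\log m}$, $t$ and $s>0$ by
$$t=4\sqrt{\log r},\qquad r-2t=\sqrt{2\log n},\qquad s^2=\varepsilon r^2+8rt.$$
Since $\varepsilon\le1/2$, we have $s\le r$ for large $m$. With orthonormal vectors $e_0,\dots,e_n$, take the tasks $\theta_0=se_0$ and $\theta_j=re_j$ for $1\le j\le n$. Add one further task at the origin.

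The competitor finds the largest of $y_1,\dots,y_n$. If it is at least $r-t$, the competitor returns the corresponding $\theta_j$. Otherwise it returns $\theta_0$. Regard $\theta_0$ as the correct answer for the task at the origin. On every task, the probability of a wrong answer is at most
$$e^{-t^2/2}+ne^{-(r-t)^2/2}\le2r^{-8}.$$
The distance term is therefore at most $\eta:=4r^{-6}$ at each $\theta_j$, and at most $2s^2$ at the origin.

Suppose that a set $\mathcal C$ with $|\mathcal C|\le m$ achieves a ratio $\Gamma$ for this $\eta$. We may assume $\Gamma\le r^2$, since otherwise the bound holds. Each of the $m$ points $\theta_j$ is then within $2r^{-2}$ of $\mathcal C$. Hence $\mathcal C=\{\theta_j+v_j\}_{j=0}^n$ with $\|v_j\|\le2r^{-2}$.

On the task at the origin, the router maximizes the score $2\langle\xi,c\rangle-\|c\|^2$. With probability $1-o(1)$, uniformly in $\kappa\in[4,8]$,
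$$\max_{1\le j\le n}\xi_j\ge\frac{r-3t}{\sqrt\kappa},\qquad\max_j|\langle\xi,v_j\rangle|\le1,\qquad\langle\xi,\theta_0\rangle\le rt.$$
Since $1-\varepsilon\le2/\sqrt\kappa\le1$, the best score among $j\ge1$ is then at least $-\varepsilon r^2-3rt-O(1)$. The score of $j=0$ is at most $-\varepsilon r^2-6rt+O(1)$. So the router selects some $j\ge1$, and its distance term at the origin is at least $r^2/2$. Therefore
$$\Gamma\ge\frac{r^2}{4s^2}=\frac1{4\varepsilon+32t/r}.$$
As $t/r\asymp\sqrt{\log\log m/\log m}$, this proves the claim. ∎

## C PROOFS FOR SECTION 4

### C.1 PROOF OF THEOREM 3

**Part (a).** Put
$$a=\kappa/4,\qquad\Delta=K^{-1/4},\qquad\Lambda=K\Delta^2=\sqrt K,\qquad w=e^{-a\Lambda/2}.$$
The task means are $-\Delta,0,\Delta$, with probabilities $\frac{1-w}2,w,\frac{1-w}2$. The following argument applies to both Gaussian and $\pm1$-valued data.

The competitor returns $0$ if its sample mean has absolute value at most $(1-a)\Delta/2$. Otherwise it returns $\pm\Delta$ according to the sign. By the sub-Gaussian tail bound,
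$$K\mathsf D(\mathcal A)\le4\Lambda e^{-(1+a)^2\Lambda/8}+2w\Lambda e^{-(1-a)^2\Lambda/8}=6\Lambda e^{-(1+a)^2\Lambda/8}=:R_K.$$
Since $\gamma(\kappa)=4a/(1+a)^2$, it suffices to prove the following. For each fixed $a'>a$ and all large $K$, every predictor (2) has $K\mathsf D(\hat\theta)\ge e^{-a'\Lambda/2}$.

Suppose this fails along a subsequence. Lemma 3 gives $\mu\to0$. On the middle task,
$$\mathbb E\hat\theta^2\le K^{-1}e^{-(a'-a)\Lambda/2}=o(\Delta^2),\qquad\mathbb E\bar z^2=1/K'=o(\Delta^2).$$
Thus $\Pi_{\mathcal C}(\lambda\bar z)=(\hat\theta-\mu\bar z)/(1-\mu)$ has second moment $o(\Delta^2)$. In particular, $\mathcal C$ contains a point $c=o(\Delta)$.

Fix $\zeta\in(0,\frac12)$ with $\kappa(\frac12+\zeta)^2<a'$. For $v\ge0$ we have $\Pi_{\mathcal C}(v)\le v+|v-c|\le2v+|c|$. By monotonicity and $\lambda\le1$, the event $\bar z\le(\frac12-\zeta)\Delta$ implies
$$\Pi_{\mathcal C}(\lambda\bar z)\le(1-2\zeta)\Delta+o(\Delta).$$
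For large $K$, it therefore implies $\hat\theta\le(1-\zeta)\Delta$.

On the task with mean $\Delta$, this event has probability at least
$$\exp\Big(-\big(\kappa(\tfrac12+\zeta)^2+o(1)\big)\Lambda/2\Big).$$
For Gaussian data this is the normal tail estimate. For $\pm1$ data, take the largest attainable sample mean in the event. By the method of types [Cover and Thomas, 2006, Ch. 11], its probability is at least $(K'+1)^{-2}e^{-K'\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence from that empirical law to the true law. Here $\mathrm{KL}=(1+o(1))(\frac12+\zeta)^2\Delta^2/2$ and $\log K'=o(\Lambda)$, as required.

That task has probability at least $1/4$, and on the event its squared error is at least $\zeta^2\Delta^2$. This contradicts $K\mathsf D(\hat\theta)<e^{-a'\Lambda/2}$ for large $K$.

**Part (b).** Choose $\kappa_1\in[\kappa/4,\kappa)$ with $\gamma(\kappa_1)>\gamma$. Implied constants may depend on $\kappa$, $\kappa_1$ and $\gamma$. Put
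$$\omega=\sqrt{\kappa_1/\kappa},\qquad x=\frac{4-\kappa_1}{4+\kappa_1},\qquad H=\sqrt{2\log(1/R)},\qquad h=xH.$$
Direct calculation gives
$$\gamma(\kappa_1)=1-x^2=\tfrac14\kappa_1(1+x)^2,\qquad(1+x)(1-\kappa_1/4)=2x.\tag{6}$$
Apply Lemma 1 with $\eta=R$ and $p=Q(h)$. Let $W=(1+H)R^{-x^2}$. Then $1/p\lesssim W$, so $\delta_T^2\lesssim WR_T$.

Fix $T$. The points with $r_c<\delta/(1-\omega)$ contribute $O(WR_T)$ to $\mathsf D_T(\mathcal N_{\mathcal C})$. Every other point has $r_c\ge2\delta$ and $r_c-\delta\ge\omega r_c$, so (4) gives
$$\mathbb P_T(\mathcal N_{\mathcal C}=c)\le e^{-\kappa_1r_c^2/8}.$$
We split these remaining points into two classes.

If $r_c\le(1+x)H$, then $|r_c-h|\le H$. The second identity in (6) also gives $(r_c-h)^2\le h^2+\kappa_1r_c^2/4$. By (3),
$$\mathbb P_T(\mathcal A\in B_c)\ge Q(|r_c-h|)\gtrsim W^{-1}e^{-\kappa_1r_c^2/8}.$$
By item 3 of Lemma 1, this class contributes $O(WR_T)$ in total.

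If $r_c>(1+x)H$, then the first identity in (6) gives
$$r_c^2e^{-\kappa_1r_c^2/8}\lesssim(1+H)^2R^{\gamma(\kappa_1)}.$$
There are at most $m$ such points.

Now average over $T$, using $\mathbb E_TR_T\le2R$ and $WR=(1+H)R^{\gamma(\kappa_1)}$. We obtain
$$\mathsf D(\mathcal N_{\mathcal C})\lesssim m(1+H)^2R^{\gamma(\kappa_1)}\lesssim mR^\gamma.\qquad∎$$

### C.2 PROOF OF THEOREM 4

**The tasks.** Since $\kappa<4$, we can fix $\zeta\in(0,\frac14)$ with
$$\frac2{\sqrt\kappa}\,(1-\zeta/2)\sqrt{1-\zeta}\,(1-3\zeta)>1.\tag{7}$$
Let $n=\lfloor(m-5)/2\rfloor$, $r=\sqrt{2\log n}/(1-3\zeta)$ and $B=1/\zeta$.

In dimension $\lceil5\zeta^{-2}\log n\rceil$, there are unit vectors $u_1,\dots,u_n$ with $|\langle u_i,u_j\rangle|\le\zeta$ for $i\ne j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Add one orthogonal unit vector $e$, so that $d=\Theta(r^2)$.

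The $2n$ tasks $\pm ru_j$ share probability $1/2$ equally. The five *axis tasks* $0$, $\pm(B-1)re$ and $\pm Bre$ have probability $1/10$ each. The distribution has mean zero, and all optima have norm $O(r)$.

**The competitor.** It first finds the axis task nearest to $\langle y,e\rangle e$, and returns that task if it is nonzero. Otherwise it checks whether $\max_j|\langle y,u_j\rangle|\ge(1-\zeta)r$. If so, it returns the maximizing vector $\pm ru_j$, with the sign of the inner product. If not, it returns $0$.

On every task, its error probability is at most
$$2e^{-r^2/8}+e^{-\zeta^2r^2/2}+2ne^{-(1-2\zeta)^2r^2/2}=e^{-\Omega(r^2)}.$$
The three terms account for a wrong axis decision, a missed true vector and a false detection. All squared distances are $O(r^2)$, so $\mathsf D(\mathcal A)\le m^{-c}$ for some $c>0$ and all large $m$.

**The lower bound.** Suppose that, along a subsequence $m\to\infty$, some predictors (2) have $\mathsf D(\hat\theta)=o(r^2)$. Write $\bar z=\theta_T+\xi$ and $N=\Pi_{\mathcal C}(\lambda\bar z)$. Lemma 3 gives $\mu^2d/\kappa=o(r^2)$, so $\mu\to0$. Since
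$$N-\theta_T=\frac{\hat\theta-\theta_T-\mu\xi}{1-\mu},$$
we also have $\mathsf D(N)=o(r^2)$.

By Markov's inequality, there is a set $S$ of at least $n/2$ indices such that $\mathsf D_T(N)=o(r^2)$ uniformly over the axis tasks and the tasks $ru_j$ with $j\in S$. Call these optima *covered*. Each of them lies within $o(r)$ of $\mathcal C$.

On an axis task with optimum $\theta$, we have $\|N-\theta\|=o(r)$ and $\|\bar z\|=O(r)$ with probability $1-o(1)$. Because $N$ is a nearest point, on this event $\|\lambda\bar z-\theta\|\le\|\lambda\bar z-\theta'\|+o(r)$ for all covered $\theta'$ simultaneously. Squaring gives
$$\|\lambda\bar z-\theta\|^2\le\|\lambda\bar z-\theta'\|^2+o(r^2).\tag{8}$$

First take $\theta=Bre$ and $\theta'=(B-1)re$. With probability $1-o(1)$ we have $\langle\bar z,e\rangle=Br+o(r)$, and then (8) reads $2B-1\le2\lambda B+o(1)$. Thus
$$\lambda\ge1-\zeta/2-o(1).\tag{9}$$

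Next take $\theta=0$ and $\theta'=ru_j$ for $j\in S$. With probability $1-o(1)$, (8) gives
$$2\lambda\max_{j\in S}\langle\xi,u_j\rangle\le r+o(r).\tag{10}$$

On the other hand, $\|u_i-u_j\|^2\ge2(1-\zeta)$ for $i\ne j$. By the Sudakov–Fernique inequality, the expectation of the maximum in (10) is at least the expected maximum of $|S|$ independent $N(0,(1-\zeta)/\kappa)$ variables. By the Gaussian Poincaré inequality, its variance is at most $1/\kappa$. Hence, with probability $1-o(1)$,
$$\max_{j\in S}\langle\xi,u_j\rangle\ge(1-o(1))\sqrt{\frac{2(1-\zeta)\log n}{\kappa}}=(1-o(1))\,\frac{\sqrt{1-\zeta}\,(1-3\zeta)}{\sqrt\kappa}\,r.$$
Together with (9) and (10), this contradicts (7). Therefore the infimum of $\mathsf D(\hat\theta)$ over all predictors (2) is $\Omega(r^2)=\Omega(\log m)$. ∎
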